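\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Fixation of strong altruism that is never repaid in a two-locus version of Hamilton's model of random groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Altruism is thought to spread only if altruists tend to meet each other or if its cost somehow returns to the actor. We prove that neither is necessary. We consider Hamilton's model of randomly formed groups for an infinite haploid population, and add a second locus that sets the endowment of which a cooperator gives away a fixed fraction. One allele at this locus is favored in ordinary generations and is struck by an epidemic whenever it becomes common. If some gametes fuse within groups, the loci are suitably linked, the epidemics are severe and the cost is small, then altruism goes to fixation from every positive initial frequency. For every group size, every benefit-to-cost ratio above one and every recombination fraction strictly between $0$ and $1/2$, the other parameters can be chosen so that this happens although the act lowers the actor's expected genetic contribution to every future generation, in every group. Such an act cannot invade if the loci are unlinked. If reproduction is asexual, or if all gametes fuse in a common pool, the same payoffs lead to the loss of altruism.
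\end{abstract}

\end{frontmatter}

\section{Introduction}

Half a century ago, Hamilton asked whether the higher productivity of groups rich in altruists can offset the disadvantage of altruists within each group \cite{Hamilton_1975}. For groups that are formed at random and last one generation, and for strong altruism, in which the donor receives no share of her own gift, his answer was no. It has since become a general principle that strong altruism requires positive assortment between the carriers of the altruistic genotype and the help given by others \cite{Nunney_1985,Fletcher_2009}. Random groups that last several generations are no exception, since assortment builds up as they grow \cite{Fletcher_2004}.

Fontanari and Santos challenged this principle by changing the mode of reproduction \cite{Fontanari_2024}. If every offspring needs two different parents from the same group of size $n$, then rare cooperators with a small cost invade when the benefit-to-cost ratio $r$ exceeds $(n-1)(2n-3)$. If self-mating is allowed, Hamilton's conclusion stands. In the biparental case, however, part of the gift comes back to the donor through her mates, and the invading cooperator has more offspring than a defector. Fontanari and Santos recognize this, and remark that once all indirect returns are counted, strong altruism is ruled out by definition. The question behind their work therefore remains. Can sexual reproduction, with fair meiosis and no assortment, establish a behavior whose cost is never returned to the actor?

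Here we show that it can. We let the rest of the genome determine an individual's endowment, of which a cooperator gives away a fraction $c$. One further locus suffices, with a susceptible allele that is favored in ordinary generations and is struck by an epidemic when it becomes common. For an infinite haploid population, sufficiently severe epidemics and sufficiently small $c$, we prove the following.
\begin{itemize}
\item If the two loci are sufficiently linked, but not completely, altruism goes to fixation from every positive initial frequency, for every $r>1$. This holds for $n\ge2$ when self-mating is allowed and any positive fraction of the gametes fuse within groups (Theorem \ref{th:self}). It holds for $n\ge3$ under biparental reproduction with longer epidemics (Theorem \ref{th:bi}).
\item With self-mating allowed, there are two ranges of parameters in which the act also lowers the actor's expected number of children, of grandchildren, and of descendants in every later generation, whatever the composition of her group (Theorem \ref{th:cost}). One range has little local mating and covers all $n\ge2$, all $r>1$ and all recombination fractions $0<\rho<1/2$. The other allows all mating to be local, for $r<(n-1)^2$ and tight linkage.
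\end{itemize}
We also show why the ingredients are needed. For any finite genome, altruism is lost if there is no mating within groups, and it is lost below the known kind of threshold in $r$ if endowments are equal and $c$ is small (Theorem \ref{th:trap}). An act that is never repaid cannot invade if its locus is unlinked (Proposition \ref{pr:unlinked}).

The mechanism is a form of genetic hitchhiking \cite{Maynard_1974}, which has been invoked for altruism before. Santos and Szathm\'ary found that hitchhiking can promote the initial spread of strong altruism in a finite population with random groups and a mating pool \cite{Santos_2008}. In the Hankshaw effect, spatially clustered cooperators reach higher densities and so acquire more beneficial mutations \cite{Hammarlund_2016}. Our model has no drift, mutation or clustering. It is closer in spirit to that of Lewin-Epstein, Aharonov and Hadany, in which a microbe that makes its host altruistic spreads by infecting the recipients \cite{Lewin_2017}, but here inheritance is Mendelian. We also borrow two ideas from the theory of sex: parasites generate fluctuating selection \cite{Hamilton_1990}, and linked and unlinked genes weigh short-term and long-term effects differently \cite{Barton_1995}.

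The remainder of the paper proceeds as follows. Section \ref{sec:mod} describes the model. Section \ref{sec:det} determines the fate of altruism for each mode of reproduction. Section \ref{sec:cost} proves that the cost is never repaid, and Section \ref{sec:disc} discusses the meaning and the limits of the results.

\section{Model}\label{sec:mod}

The population is infinite and haploid. A genotype is a pair $(a,g)$, where $a\in\{C,D\}$ is the allele for cooperation or defection and $g$, the \emph{background}, ranges over a finite set. In generation $t$ the genotype frequencies are $\mu_t(a,g)$ and the frequency of cooperators is $q_t$. A group consists of $n\ge2$ independent draws from $\mu_t$, so there is no assortment.

Individual $i$ has an endowment $b_i=b_t(g_i)>0$. A cooperator gives up a fraction $c\in(0,1)$ of it, as in public goods games among unequal players \cite{Hauser_2019}. The gift is multiplied by $r>1$ and shared equally among the other members. With $\chi_i=1$ for a cooperator and $\chi_i=0$ for a defector, the individual and group fitnesses are
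\begin{equation}\label{fit}
f_i=(1-c\chi_i)b_i+\beta\sum_{j\ne i}\chi_jb_j,\qquad \pi=\sum_{i=1}^nf_i,\qquad \beta=\frac{rc}{n-1}.
\end{equation}
When all endowments equal $1$, these are the payoffs of \cite{Hamilton_1975,Fontanari_2024}.

An offspring takes its behavioral allele from either parent with probability $1/2$. If that parent has background $h$ and the other has background $h'$, the offspring has background $g$ with probability $T(g|h,h')$. Let $M_{ij}$ be the expected number of offspring that take their behavioral allele from $i$ and have $j$ as the other parent. We consider three modes of reproduction.

Under \emph{asexual reproduction}, $M_{ii}=f_i$ and the other entries vanish.

Under \emph{sexual reproduction with self-mating}, individuals make gametes in proportion to $f_i$. A fraction $m\in[0,1]$ of them fuse at random within the group, and the rest fuse at random in a pool common to all groups. Thus
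\begin{equation}\label{Mself}
M_{ij}=m\,\frac{f_if_j}{\pi}\quad(1\le j\le n),\qquad M_{i0}=(1-m)f_i,
\end{equation}
where the index $0$ stands for a mate drawn independently from the population weighted by fitness. The case $m=1$ is the self-mating mode of \cite{Fontanari_2024}.

Under \emph{biparental reproduction}, the two parents of each of the $\pi$ offspring of a group are drawn in proportion to fitness and without replacement \cite{Fontanari_2024}. Then $M_{ii}=0$ and
\begin{equation}\label{Mbi}
M_{ij}=\frac{f_if_j}{2}\left(\frac1{\pi-f_i}+\frac1{\pi-f_j}\right)\qquad(j\ne i).
\end{equation}

The realized fitness of $i$ is $W_i=\sum_jM_{ij}$. In the first two modes $W_i=f_i$, so the cooperator pays her cost in full in every group. A superscript $C$ or $D$ will denote the value of a quantity when individual $1$ cooperates or defects, everything else being fixed. Her act lowers $f_1$ by $cb_1$, raises every other $f_j$ by $\beta b_1$, and raises $\pi$ by $(r-1)cb_1$.

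Our main results concern the following \emph{epidemic model}. The background is one locus with alleles $R$ (resistant) and $S$ (susceptible), at recombination fraction $\rho\in(0,1/2]$ from the behavioral locus:
\begin{equation}\label{T}
T(g|h,h')=(1-\rho)\mathbf 1_{g=h}+\rho\,\mathbf 1_{g=h'}.
\end{equation}
The endowments are
\begin{equation}
b_t(R)=1,\qquad b_t(S)=\begin{cases}1+s&\text{in a quiet generation,}\\ \epsilon&\text{in an epidemic generation,}\end{cases}
\end{equation}
where $s>0$. Let $y_t$ be the frequency of $S$. Generation $t$ is epidemic if $y_t>1/2$ and quiet otherwise, except in Section \ref{sec:bi}, where epidemics last longer. The rule makes no reference to the behavioral locus.

In the epidemic model we always assume $0<y_0\le1/2$ and $0<c\le\epsilon\le1/2$. The letter $K$ denotes positive constants that may change from line to line but do not depend on $c$, $\epsilon$, $t$ or the state of the population. We write $X\asymp Y$ for $Y/K\le X\le KY$. For example, $b_i/2\le f_i\le b_i+rc(1+s)$ and $c\le b_i$, so
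\begin{equation}\label{fb}
f_i\asymp b_i .
\end{equation}

\section{Deterministic limit}\label{sec:det}

The genotype frequencies obey the recurrence
\begin{equation}\label{rec}
Z_t\,\mu_{t+1}(a,g)=\sum_h\mu_t(a,h)A^a_t(h,g),
\end{equation}
where $Z_t$ is the normalization and
\begin{equation}\label{A}
A^a_t(h,g)=\E\Big[\sum_jM^a_{1j}\,T(g|h,g_j)\,\Big|\,g_1=h\Big].
\end{equation}
The expectation is over the other members of the group and the mate from the pool. The fate of altruism thus depends on how the act changes the fertility $M_{1j}$ of each pair, and not only on how it changes their sum.

\subsection{Asexual reproduction and other traps}\label{sec:trap}

We first find conditions under which no genetic background can rescue altruism. Put $r_*=(n-1)^2$ in the self-mating mode and $r_*=(n-1)(2n-3)$ in the biparental mode.

Suppose that all endowments lie in $[1,1+s]$, with $s\le1$. For a nonzero entry and small $c$, the function $\ln(M^C_{1j}/M^D_{1j})$ is smooth in $c$ and in the endowments, and vanishes at $c=0$. Differentiating (\ref{Mself}) and (\ref{Mbi}) at $c=0$ and unit endowments gives
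\begin{equation}\label{pair}
\ln\frac{M^C_{1j}}{M^D_{1j}}=c\left[\frac{r-r_*}{d}+O(s+c)\right]\qquad(2\le j\le n),
\end{equation}
with $d=n(n-1)$ and $d=2(n-1)^2$, respectively. The entries $M_{10}$ and $M_{11}$ are always reduced by at least the fraction $cb_1/f_1^D$.

\begin{theorem}\label{th:trap}
Let the set of backgrounds be finite. Let the endowments and the nonnegative kernel $T$, which may include mutation and viability selection, depend arbitrarily on time and on the state of the population, with $Z_t>0$. Suppose that every background initially present among cooperators is also present among defectors. Then $q_t\to0$ exponentially fast in each of these cases:
\begin{enumerate}
\item[(i)] reproduction is asexual or $m=0$, and the ratios $b_t(g)/b_t(h)$ are bounded;
\item[(ii)] reproduction is sexual, all endowments equal $1$, $r<r_*$, and $c$ is small enough in terms of $n$ and $r$.
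\end{enumerate}
\end{theorem}

\begin{proof}
In both cases there is $\zeta<1$ such that $M^C_{1j}\le\zeta M^D_{1j}$ for all $j$ and all groups. In case (i) we may take $\zeta=1-c/(1+rcB)$, where $B$ bounds the ratios of endowments. In case (ii) we use (\ref{pair}) with $s=0$. Hence $A^C_t\le\zeta A^D_t$. Choose $z$ such that $\mu_0(C,g)\le z\mu_0(D,g)$ for all $g$. By (\ref{rec}) and induction, $\mu_t(C,g)\le z\zeta^t\mu_t(D,g)$.
\end{proof}

\subsection{Sexual reproduction with self-mating}\label{sec:self}

With local mating and unequal endowments this argument breaks down. A gift that is small for a rich donor can multiply the fertility of a poor recipient. The donor has fewer offspring in total, but more of them with poor mates.

A simple case shows the effect. Let two backgrounds, inherited according to (\ref{T}), exchange the endowments $1$ and $\epsilon$ in every generation. A population of defectors has a cycle of period two in which the currently rich background has frequency $\sqrt\epsilon/(1+\sqrt\epsilon)$, and $Z_t=\sqrt\epsilon$. A rare rich cooperator has only poor groupmates with probability $(1+\sqrt\epsilon)^{1-n}$, and then
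\[
\sum_{j=2}^nM_{1j}\ge m(1-c)\frac{rc}{1-c+rc}\ge mc(1-c).
\]
A fraction $\rho$ of these offspring are rich cooperators in the next generation. Rare cooperators therefore increase exponentially whenever
\begin{equation}\label{orig}
\sqrt\epsilon\,(1+\sqrt\epsilon)^{n-1}<\rho\,m\,c(1-c).
\end{equation}
For $m>0$, this can be met for every $n\ge2$, $r>1$ and $c\in(0,1)$. In this example, however, the donor profits through her grandchildren. The epidemic model will remove that return, and it also yields fixation.

\begin{theorem}\label{th:self}
Consider the epidemic model in the self-mating mode. Let $n\ge2$, $r>1$, $0<m\le1$ and
\begin{equation}\label{link}
(1+s)(1-\rho)>1 .
\end{equation}
There is $\epsilon_0=\epsilon_0(n,r,m,s,\rho)>0$ such that, if $0<c\le\epsilon\le\epsilon_0$, then $q_t\to1$ from every initial state with $q_0>0$ and $0<y_0\le1/2$.
\end{theorem}

We begin with a reformulation that holds in both sexual modes. Let $\bar W(g)=\E[W_1|g_1=g]$. The matrix $J(h,g)=\E[\sum_jM_{1j}\mathbf 1_{g_1=h,\,g_j=g}]$ is symmetric. For its local part this follows from $M_{ij}=M_{ji}$ and the exchangeability of the group members, and its pool part is proportional to a product of two gamete frequencies. Summing (\ref{rec}) over $a$ therefore gives
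\begin{equation}\label{odds}
\frac{y_{t+1}}{1-y_{t+1}}=\frac{y_t}{1-y_t}\,\frac{\bar W(S)}{\bar W(R)} .
\end{equation}
Let $\omega_t(h|g)$ be the probability that an offspring with background $g$ took its behavioral allele from a parent with background $h$. By the same symmetry,
\begin{equation}\label{omega}
\omega_t(h|g)=\frac{\rho}{\bar W(g)}\,\E\Big[\sum_{j:\,g_j=h}M_{1j}\,\Big|\,g_1=g\Big]\le\rho\qquad(h\ne g).
\end{equation}
Finally, let $u_t(g)$ be the frequency of cooperators among individuals with background $g$, and let $\Gamma_t(h,g)=A^C_t(h,g)/A^D_t(h,g)$. Then (\ref{rec}) becomes
\begin{equation}\label{u}
u_{t+1}(g)=\sum_h\omega_t(h|g)\,\psi\big(u_t(h),\Gamma_t(h,g)\big),\qquad \psi(u,\Gamma)=\frac{\Gamma u}{\Gamma u+1-u}.
\end{equation}
All the $A^a_t(h,g)$ are positive. Hence $q_0>0$ implies $u_t(g)>0$ for both $g$ and all $t\ge1$.

The next lemma describes a ratchet. Cooperators gain a lead on the background $S$, keep part of it while $S$ recovers, and pass it on to $R$.

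\begin{lemma}\label{lem}
Let $q_0>0$ and $\alpha,\eta,\kappa\in(0,1]$. Suppose that there are generations $1\le\tau_1<\sigma_1<\tau_2<\sigma_2<\cdots$, with $\tau_{k+1}-\tau_k\le N$, such that
\begin{enumerate}
\item[(a)] $\Gamma_t(h,g)\ge e^{-\alpha}$ for all $t$, $h$ and $g$;
\item[(b)] $\Gamma_t(R,S)\ge1+\eta$ and $\omega_t(R|S)\ge\kappa$ for $t=\tau_k$;
\item[(c)] $\omega_t(S|R)\ge\kappa$ for $t=\sigma_k$.
\end{enumerate}
If $\kappa^2\eta(1-\rho)^N\ge18\alpha N$, then $q_t\to1$.
\end{lemma}

\begin{proof}
The hypotheses imply $\alpha N\le1$ and $\kappa\le\rho\le1/2$. The function $\psi$ multiplies the odds of $u$ by $\Gamma$. It is increasing in both arguments, it satisfies $\partial_u\psi\ge\Gamma$ when $\Gamma\le1$, and
\begin{equation}\label{psi}
\psi(v,\Gamma)-v=\frac{(\Gamma-1)v(1-v)}{1+(\Gamma-1)v}.
\end{equation}
Fix $k$ and write $\tau=\tau_k$ and $v=v_k=\min_gu_{\tau_k}(g)$. For $t\ge\tau$ put
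\[
\ell_t=\psi\big(v,e^{-\alpha(t-\tau)}\big),\qquad d_t(g)=u_t(g)-\ell_t .
\]
By (\ref{u}), (a) and induction,
\begin{equation}\label{lead}
d_{t+1}(g)\ge e^{-\alpha}\sum_h\omega_t(h|g)\,d_t(h)\ge0 .
\end{equation}
By (b) and (\ref{psi}),
\[
d_{\tau+1}(S)\ge\kappa\,[\psi(v,1+\eta)-v]\ge\tfrac12\kappa\eta\,v(1-v).
\]
We now apply (\ref{lead}) repeatedly. Before generation $\sigma_k$, each step multiplies $d_t(S)$ by at least $(1-\rho)e^{-\alpha}$. By (c), both $d_{\sigma_k+1}(R)$ and $d_{\sigma_k+1}(S)$ are at least $\kappa e^{-\alpha}d_{\sigma_k}(S)$. Each later step multiplies $\min_gd_t(g)$ by at least $e^{-\alpha}$. Therefore
\[
\min_gd_{\tau_{k+1}}(g)\ge\frac{\kappa^2\eta(1-\rho)^N}{2e}\,v(1-v)\ge3\alpha N\,v(1-v).
\]
On the other hand, (\ref{psi}) gives $v-\ell_{\tau_{k+1}}\le(e^{\alpha N}-1)v(1-v)\le2\alpha Nv(1-v)$. Hence
\[
v_{k+1}\ge v_k+\alpha N\,v_k(1-v_k).
\]
Since $v_1>0$, we have $v_k\to1$. For $\tau_k\le t\le\tau_{k+1}$ we have $q_t\ge\ell_t\ge\psi(v_k,e^{-1})$, and so $q_t\to1$.
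\end{proof}

\begin{proof}[Proof of Theorem \ref{th:self}]
Here $\bar W(g)=b_t(g)+O(c)$ and $\bar W(g)\asymp b_t(g)$. By (\ref{odds}), a quiet generation multiplies the odds of $S$ by $1+s+O(\epsilon)$. An epidemic thus starts from odds in $(1,K]$ and leaves odds $\asymp\epsilon$. For small $\epsilon$, the epidemics last one generation, recur forever, and are at most
\[
N=(1+o(1))\frac{\ln(1/\epsilon)}{\ln(1+s)}
\]
generations apart, where $o(1)\to0$ as $\epsilon\to0$, uniformly in $c$ and in the initial state. Let $\tau_k$ be the epidemic generations and $\sigma_k=\tau_{k+1}-1$. At all these times $y_t\asymp1-y_t\asymp1$. We check the hypotheses of Lemma \ref{lem}.

(a) Since $\pi^D\ge f_1^D\ge b_1$, we have $f_1^C\ge(1-c)f_1^D$ and $\pi^C\le(1+rc)\pi^D$. The other fitnesses increase, so for every $j$
\begin{equation}\label{low}
M^C_{1j}\ge\frac{(1-c)^2}{1+rc}\,M^D_{1j}\ge e^{-\alpha}M^D_{1j},\qquad\alpha=(r+4)c .
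\end{equation}

(b) In an epidemic generation, $M_{12}\asymp\epsilon$ when $g_1=S$ and $g_2=R$, and $\bar W(S)\asymp\epsilon$. So (\ref{omega}) gives $\omega_t(R|S)\ge\rho/K$. Next,
\begin{equation}\label{ARS}
A^a_t(R,S)=\rho\,\E\Big[\sum_{j:\,g_j=S}M^a_{1j}\,\Big|\,g_1=R\Big].
\end{equation}
A susceptible groupmate has $M_{1j}\le f_j\le K\epsilon$, and the mate from the pool is susceptible with probability $y_{t+1}\le K\epsilon$. Thus $A^D_t(R,S)\le K\rho\epsilon$. For a resistant actor we also have
\[
M^C_{12}=m\,\frac{f_1^C(f_2^D+\beta)}{\pi^C}\ge e^{-\alpha}M^D_{12}+\frac cK .
\]
Individual $2$ is susceptible with probability above $1/2$. Using (\ref{low}) for the other terms, we obtain $A^C_t(R,S)\ge e^{-\alpha}A^D_t(R,S)+\rho c/K$, and so $\Gamma_t(R,S)\ge1-\alpha+c/(K\epsilon)$. For small $\epsilon$, and after enlarging $K$, we may take $\eta=c/(K\epsilon)\le1$.

(c) In generation $\sigma_k$ we have $M_{12}\asymp1$ and $y_t\asymp1$, so $\omega_t(S|R)\ge\rho/K$.

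Take $\kappa=\rho/K$ and put $\gamma=-\ln(1-\rho)/\ln(1+s)$. Then
\[
\frac{\kappa^2\eta(1-\rho)^N}{\alpha N}\ge\frac{\rho^2}{K}\,\epsilon^{\gamma-1+o(1)} .
\]
Condition (\ref{link}) says that $\gamma<1$, so the right-hand side tends to infinity as $\epsilon\to0$, and Lemma \ref{lem} applies.
\end{proof}

Every individual has the same realized fitness, in every group, for all values of $m$ and under asexual reproduction. Yet in the same epidemic model altruism is lost for $m=0$, by Theorem \ref{th:trap}. No calculation from those fitnesses alone can predict the outcome.

\subsection{Biparental sexual reproduction}\label{sec:bi}

Self-fertilization is not the cause of the effect. Under biparental reproduction, however, a resistant individual with only susceptible groupmates must mate with them whether or not she helps them. We therefore let each epidemic run until such groups are rare. It begins when $y_t>1/2$, as before, and quiet generations resume at the first time that $y_t<\epsilon^2$.

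\begin{theorem}\label{th:bi}
Consider the biparental mode with these prolonged epidemics. Let $n\ge3$, $r>1$, $0<s\le1$ and $0<\rho\le s/40$. There is $\epsilon_0=\epsilon_0(n,r,s,\rho)>0$ such that, if $0<c\le\epsilon\le\epsilon_0$, then $q_t\to1$ from every initial state with $q_0>0$ and $0<y_0\le1/2$.
\end{theorem}

\begin{proof}
In an epidemic, the fitnesses of two susceptible groupmates differ by at most $(c+\beta)\epsilon$ and are at least $\epsilon/2$. So if all members other than $i$ are susceptible, then
\begin{equation}\label{share}
\frac{f_j}{\pi-f_i}=\frac{1+O(c)}{n-1}\qquad(j\ne i).
\end{equation}
We will also use the identity
\begin{equation}\label{Wbi}
W_1=\frac{f_1}2+\frac12\sum_{j\ge2}f_j\,\frac{f_1}{\pi-f_j}.
\end{equation}

Consider a quiet generation and first set $c=0$. As a function of $b_1$, the expression (\ref{Wbi}) is concave, vanishes at $0$, has slope at least $1/2$, and is at most $3/2$ at $b_1=1$. Raising $b_1$ from $1$ to $1+s$ therefore multiplies it by a factor in $[1+s/3,1+s]$. Restoring $c$ changes $W_1$ by $O(c)$. For small $\epsilon$, the odds of $S$ are thus multiplied by a factor in $[1+s/4,3]$.

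Consider an epidemic generation and let $g_1=S$. Every term of (\ref{Wbi}) is $O(\epsilon)$, except the term $j$ when $j$ is the only resistant member. Applying (\ref{share}) to that term gives
\begin{equation}\label{WS}
\epsilon/4\le\bar W(S)\le\tfrac12(1-y_t)y_t^{\,n-2}+K\epsilon\le\tfrac18+K\epsilon .
\end{equation}
Since $(1-c)/2\le\bar W(R)\le K$, the odds of $S$ are multiplied by a factor in $[\epsilon/K,1/2]$.

It follows that quiet periods and epidemics alternate forever. Let $\tau_k$ be the last generation of the $k$th epidemic and $\sigma_k$ the last generation of the quiet period that follows. The bounds above give
\[
y_{\tau_k}\le K\epsilon,\qquad y_{\tau_k+1}\ge\epsilon^3/K,\qquad y_{\sigma_k}\ge1/4 .
\]
Since $\ln(1+s/4)\ge s/5$, they also give, for small $\epsilon$,
\[
\tau_{k+1}-\tau_k\le2+\frac{\ln(K/\epsilon^3)}{\ln(1+s/4)}+\log_2\frac3{\epsilon^2}\le N:=\frac{20}s\ln\frac1\epsilon .
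\]
We again check the hypotheses of Lemma \ref{lem}.

(a) The act multiplies $f_1$ by at least $1-c$, raises $f_j$, and multiplies $\pi-f_j\ge b_1$ by at most $1+rc$. It remains to bound the factor $f_j/(\pi-f_1)$ in (\ref{Mbi}). If some member other than $1$ has endowment at least $1$, then $\pi-f_1\ge1/2$, and the act multiplies this denominator by at most $1+4rc$. Otherwise (\ref{share}) holds with $i=1$, both with and without the act. In either case $M^C_{1j}\ge e^{-\alpha}M^D_{1j}$ with $\alpha=Kc$.

(b) At $t=\tau_k$, (\ref{WS}) gives $\bar W(S)\asymp\epsilon$. Also $M_{12}\ge\epsilon/K$ when $g_1=S$ and $g_2=R$, so $\omega_t(R|S)\ge\rho/K$. Now let $g_1=R$ and $g_j=S$. If there is a second resistant member, then $M_{1j}\le K\epsilon$. If there is none, which has conditional probability $y_t^{\,n-2}\le K\epsilon$, then $M_{1j}\le K$. By (\ref{ARS}), $A^D_t(R,S)\le K\rho\epsilon y_t$. With probability at least $y_t/K$, individual $2$ is the only susceptible member. In that case $M_{12}/f_2\asymp1$, the act multiplies this ratio by at least $e^{-\alpha}$, and it adds $\beta$ to $f_2$. So $M^C_{12}\ge e^{-\alpha}M^D_{12}+c/K$. Hence $\Gamma_t(R,S)\ge1-\alpha+c/(K\epsilon)$, and we may again take $\eta=c/(K\epsilon)$.

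(c) At $t=\sigma_k$ we have $M_{12}\asymp1$ and $y_t\ge1/4$, so $\omega_t(S|R)\ge\rho/K$.

Finally, $-\ln(1-\rho)\le s/39$ gives $(1-\rho)^N\ge\epsilon^{20/39}$. With $\kappa=\rho/K$, the ratio $\kappa^2\eta(1-\rho)^N/(\alpha N)$ is at least $\rho^2\epsilon^{-19/39}/(KN)$, which tends to infinity as $\epsilon\to0$.
\end{proof}

\section{The long-term cost of altruism}\label{sec:cost}

A behavior that lowers the number of offspring may still be self-serving if it improves their prospects. To exclude this, we follow the descendants of the actor through all later generations. We define the \emph{$k$-generation legacy} of an individual as her expected number of descendants $k$ generations later, each line of descent being counted with weight $2^{-k}$. Equivalently, it is the expected number of copies of a neutral gene of hers that is unlinked to the selected loci. For large $k$, this genetic contribution is the usual measure of individual reproductive value \cite{Barton_2011}.

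Let $U_t^k(a,g)$ be the legacy of genotype $(a,g)$ in generation $t$, before groups are formed, so that $U_t^0=1$. In a given group, let $\hat U_j$ be the mean of $U_{t+1}^{k-1}$ over an offspring of $1$ and $j$. For $j=0$ we also average over the mate from the pool. If individual $1$ keeps her genotype and is made to cooperate or to defect, her legacy is $L^C/Z_t$ or $L^D/Z_t$, where
\begin{equation}\label{L}
L^a=\sum_jM^a_{1j}\hat U_j .
\end{equation}
Letting her act according to her genotype and averaging over her group gives $U_t^k$. These quantities are computed along the actual trajectory of the population. They include every effect of the act on the number of her offspring, on her mates, and on the genotypes of her descendants.

\begin{theorem}\label{th:cost}
Consider the epidemic model in the self-mating mode, with $0<\rho\le1/2$. There are positive numbers $m_0(n,r,s)$ and $s_0(n,r)$ with the following property. Suppose that either
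\begin{enumerate}
\item[(A)] $n\ge2$, $r>1$, $0<s<1$ and $0<m\le m_0(n,r,s)$; or
\item[(B)] $1<r<(n-1)^2$, $0<s\le s_0(n,r)$ and $0<m\le1$.
\end{enumerate}
Then there are $\epsilon_0,\delta>0$ such that, if $0<c\le\epsilon\le\epsilon_0$ and $0<y_0\le1/2$,
\begin{equation}\label{never}
L^C\le(1-\delta c)\,L^D
\end{equation}
for every generation $t$, every horizon $k\ge1$, every genotype of the actor and every composition of her group. In case (A), the act also strictly raises the legacy of each groupmate at every horizon.
\end{theorem}

Both cases are compatible with Theorem \ref{th:self}. Given $n\ge2$, $r>1$ and $0<\rho<1/2$, choose $s$ with $\rho/(1-\rho)<s<1$, then $m\le m_0$, and then $\epsilon$ small. In case (B) we may take $m=1$ and any $\rho<s/(1+s)$. Either way, altruism goes to fixation from every positive frequency while (\ref{never}) holds at all times.

\begin{proof}
In this proof $s<1$, and the constants $K$ and those in $O(\cdot)$ depend only on $n$ and $r$. The parameter $\epsilon_0$ is chosen last. By (\ref{odds}), $y_t\le3/4$ for all $t$ when $\epsilon$ is small.

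We prove by induction on $k$ that $U=U_t^k$ satisfies, for all $t$,
\begin{gather}
(1-\lambda)U(D,g)\le U(C,g)\le U(D,g),\label{inv1}\\
U(D,S)\le\Theta\,U(D,R).\label{inv2}
\end{gather}
In case (A) we take $\Theta=2/(1-s)$, and $\lambda\le1/2$ small in terms of $s$. In case (B) we take $\lambda=s\le1/2$ and $\Theta=1+6K_1s\le2$, where $K_1=K_1(n,r)$ is fixed in Step 3. Both inequalities hold for $k=0$. Assume them for $U=U_{t+1}^{k-1}$ and write $U'=U_t^k$.

Put $H_g=[U(D,g_1)+U(D,g)]/2$. An offspring inherits either parental background with probability $1/2$, and the mate from the pool is resistant with probability $1-y_{t+1}\ge1/4$. Hence
\begin{equation}\label{H}
\begin{gathered}
(1-\lambda)H_{g_j}\le\hat U_j\le H_{g_j}\quad(j\ge1),\\
H_S\le\Theta H_R,\qquad H_R/8\le\hat U_0\le\Theta H_R .
\end{gathered}
\end{equation}

\emph{Step 1: the act is costly at horizon $k$.} Let $\Delta_j=M^C_{1j}-M^D_{1j}$. The absolute changes of the fitnesses sum to $(r+1)cb_1$, so
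\begin{equation}\label{tv}
\sum_{j\ge1}\left|\frac{f_j^C}{\pi^C}-\frac{f_j^D}{\pi^D}\right|\le\frac{2(r+1)cb_1}{\pi^D}.
\end{equation}
Together with (\ref{Mself}), this gives
\begin{equation}\label{Delta}
\Delta_0=-(1-m)cb_1,\qquad\sum_{j\ge1}\Delta_j=-mcb_1,\qquad\sum_{j\ge1}|\Delta_j|\le Kmcb_1 .
\end{equation}

In case (A), (\ref{H}) and (\ref{Delta}) give, for small $m_0$,
\[
L^C-L^D\le cb_1H_R\Big(-\frac{1-m}8+Km\Theta\Big)\le-\frac{cb_1H_R}{16}.
\]
Since $L^D\le Kb_1\Theta H_R$, this proves (\ref{never}). For a groupmate $i$, the act raises $M_{i0}$ by $(1-m)\beta b_1$, and by (\ref{tv}) the absolute changes of her other entries sum to at most $Kmcb_1$. The bounds (\ref{H}) hold with $i$ in place of $1$, so her legacy increases if $m_0$ is small.

In case (B), the term $j=0$ of (\ref{L}) falls by the fraction $cb_1/f_1^D\ge c/K$. In a quiet generation every other term also falls by a fraction at least $c/K$, by (\ref{pair}) and the sentence following it, because $r<r_*$ and $s$ and $c$ are small. It remains to treat the terms $j\ge1$ in an epidemic generation. Their sum without the act is at most $Kmb_1\max_{j\ge1}\hat U_j$, so it suffices to show that
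\begin{equation}\label{goal}
\sum_{j\ge1}\Delta_j\hat U_j\le-\tfrac18\,mcb_1\max_{j\ge1}\hat U_j .
\end{equation}
If all members are susceptible, the left-hand side is at most $(-1+Ks)mcb_1H_S$ by (\ref{H}) and (\ref{Delta}), and (\ref{goal}) follows.

Otherwise, let $P\ge1-K\epsilon$ be the share of the resistant members in $\pi$. Let $\Delta_R$ and $\Delta_S$ be the sums of $\Delta_j$ over the resistant and the susceptible members, the actor included. Then
\[
\Delta_R=m\big[-cb_1P^C+f_1^D(P^C-P^D)\big].
\]
If the actor is susceptible, then $f_1^D\le K\epsilon$, and $|P^C-P^D|\le Kcb_1$ by (\ref{tv}). If she is resistant, then $P^C\le P^D$ for small $\epsilon$. Indeed, the act multiplies the total fitness of the resistant members by at most $1+(n-1)\beta$, and that of the susceptible members, if there are any, by at least $1+\beta/(K\epsilon)$. In both cases $\Delta_R\le-mcb_1/2$.

The affine function $x\mapsto\Delta_R+x\Delta_S$ is thus at most $-mcb_1/2$ at $x=0$ and at $x=1$, and its slope is at most $Kmcb_1$. We evaluate it at $x=H_S/H_R\in(0,1+6K_1s]$ and use (\ref{H}) to obtain
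\[
\sum_{j\ge1}\Delta_j\hat U_j\le\big(-\tfrac12+Ks\big)mcb_1H_R .
\]
Since $\hat U_j\le2H_R$, this gives (\ref{goal}) for small $s_0$.

\emph{Step 2: $U'$ satisfies (\ref{inv1}).} Write $\hat U_j[a]$ for $\hat U_j$ when the actor has genotype $(a,g)$. By (\ref{inv1}), $\hat U_j[C]\le\hat U_j[D]$. Together with Step 1, this gives $U'(C,g)\le U'(D,g)$.

For the lower bound, note first that $\hat U_1[C]\ge(1-\lambda)\hat U_1[D]$. For a mate $j\ne1$ with genotype $(a_j,g_j)$, the offspring that take their behavioral allele from $j$ contribute to both $\hat U_j[C]$ and $\hat U_j[D]$ the same amount
\[
\tfrac12\big[(1-\rho)U(a_j,g_j)+\rho\,U(a_j,g)\big]\ge\rho(1-\lambda)H_{g_j}\ge\tfrac12\rho\,\hat U_j[D].
\]
Hence $\hat U_j[C]\ge(1-\lambda+\lambda\rho/2)\hat U_j[D]$. By averaging, this also holds for $j=0$.

The terms $j\ne1$ make up at least a fraction $1/K$ of $U'(D,g)$. To see this, note that $\hat U_j[D]\ge\hat U_1[D]/4$ and $M^D_{11}\le Kb_1$, whereas
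\[
\E\sum_{j\ne1}M^D_{1j}\ge\E\,\frac{f^D_1f^D_2}{\pi^D}\ge\frac{b_1}K,
\]
because individual $2$ is resistant with probability at least $1/4$. Using (\ref{low}), we conclude that
\[
U'(C,g)\ge e^{-(r+4)c}\,(1-\lambda+\lambda\rho/K)\,U'(D,g).
\]
This is at least $(1-\lambda)U'(D,g)$ when $\epsilon_0$ is small.

\emph{Step 3: $U'$ satisfies (\ref{inv2}).} By homogeneity we may set $U(D,R)=1$ and $U(D,S)=\theta\le\Theta$. In an epidemic generation $Z_tU'(D,S)\le K\epsilon\Theta$ and $Z_tU'(D,R)\ge1/4$, which suffices. In a quiet generation put $\bar U=y_{t+1}\theta+1-y_{t+1}$, and note that $\bar U\ge1$ if $\theta\ge1$.

In case (A),
\begin{align*}
Z_tU'(D,S)&\le(1+s+Kc)\big[m\Theta+(\theta+\bar U)/2\big],\\
Z_tU'(D,R)&\ge(1-m)(1-\lambda)(1+\bar U)/2 .
\end{align*}
Treating $\theta\le1$ and $\theta\ge1$ separately shows that $(\theta+\bar U)/(1+\bar U)\le(\Theta+1)/2$. Therefore
\[
\frac{U'(D,S)}{U'(D,R)}\le\frac{(1+s+Kc)\,[2m\Theta+(\Theta+1)/2]}{(1-m)(1-\lambda)} .
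\]
At $m=\lambda=c=0$ the right-hand side equals $\Theta-(1-s)/2$. It is thus at most $\Theta$ when $m_0$, $\lambda$ and $\epsilon_0$ are small.

In case (B), take $\epsilon_0\le s$. Then all fitnesses are $1+O(s)$, and the frequency of each background changes by a factor $1+O(s)$. Since $\lambda=s$,
\[
Z_tU'(D,g)=(1+O(s))\,\frac{(1+m/n)\,U(D,g)+(1-m/n)\,\bar U}2,
\]
with constants that do not involve $\Theta$. Case (B) forces $n\ge3$, so $(1+m/n)/2\le2/3$. Again treating $\theta\le1$ and $\theta\ge1$ separately, we find $K_1=K_1(n,r)$ such that
\[
\frac{U'(D,S)}{U'(D,R)}\le(1+K_1s)\big[1+\tfrac23(\Theta-1)\big]=(1+K_1s)(1+4K_1s)\le\Theta .
\]
This completes the induction, and Step 1 then applies at every horizon.
\end{proof}

The range $0<\rho<1/2$ reaches both of its natural limits. At $\rho=0$ the self-mating mode has the same recurrence as asexual reproduction, so Theorem \ref{th:trap} applies. At $\rho=1/2$ an act that is never repaid cannot invade, as the following result shows for any finite set of backgrounds.

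\begin{proposition}\label{pr:unlinked}
Suppose that the behavioral locus is unlinked to the background, so that $T(g|h,h')=T(g|h',h)$. Suppose also that $L^C\le L^D$ for all generations, horizons and groups along a trajectory $\mu_t$ of defectors. If cooperators are introduced at frequencies at most $z\mu_0(D,g)$, then their total frequency never exceeds $z$ in the recurrence linearized about this trajectory.
\end{proposition}

\begin{proof}
Define $V^a_{t,0}=1$ and $V^a_{t,k}=Z_t^{-1}A_t^aV^a_{t+1,k-1}$, regarding $A_t^a$ as a matrix. Because $T$ is symmetric, $\hat U_j=\sum_gT(g|g_1,g_j)U^{k-1}_{t+1}(D,g)$. Hence $V^D_{t,k}=U^k_t(D,\cdot)$, and averaging $L^C\le L^D$ over groups gives $A^C_tV^D_{t+1,k-1}\le A^D_tV^D_{t+1,k-1}$. By induction, $V^C_{t,k}\le V^D_{t,k}$. The linearized frequency of cooperators in generation $k$ is therefore at most $z\sum_h\mu_0(D,h)V^D_{0,k}(h)=z$.
\end{proof}

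\section{Discussion}\label{sec:disc}

Theorems \ref{th:self} and \ref{th:cost} together give a population in which an unconditional gift to random strangers replaces defection from any initial frequency. Groupmates have independent genotypes, meiosis is fair, and the allele has no effect other than the gift. Nevertheless, every individual who makes the gift would have left more descendants in expectation, in every later generation, by withholding it. Counting all indirect returns to the actor therefore does not rule out the evolution of strong altruism in random groups.

The explanation is that a gene and its bearer can have different stakes in the same mating. During an epidemic, a resistant cooperator has slightly more offspring with the susceptible groupmates she helps, and recombination places some of her genes next to the allele $S$. While $S$ recovers, a typical unlinked gene keeps this association with probability about $1/2$ per generation, which is too little to profit much from a growth factor $1+s<2$. The altruistic allele keeps it with probability at least $1-\rho$, and its gain compounds when $(1+s)(1-\rho)>1$. The allele thus arranges its own hitchhiking, at the expense of the unlinked part of the genome.

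There is no conflict with Price's equation. Cooperators become over-represented on the background that is about to increase, and a regression of fitness on genotype records this correlation as an advantage (see \cite{Gardner_2007} for the treatment of hitchhiking in social evolution theory). The causal effect of the act on the actor remains negative throughout. This strengthens the criticism of the phenotypic gambit \cite{Grafen_1984} made by Fontanari and Santos. Their threshold can be recovered by a phenotypic argument once payoffs are replaced by realized numbers of offspring. Here such an argument gives the wrong answer even if payoffs are replaced by numbers of descendants at any horizon.

Our results establish what is possible, and we make no claim about how often it occurs in nature. The proofs of fixation require very severe epidemics and correspondingly small costs, and they use the assumption that gifts are proportional to endowments. Arbitrary costs $c<1$ are covered only by the invasion condition (\ref{orig}). The susceptible allele passes through frequencies of order $\epsilon$ or less, so a finite population would have to be very large, and we have treated neither finite nor diploid populations. Finally, Theorem \ref{th:cost} does not extend as stated to biparental reproduction. There the only resistant member of a stricken group is a parent of nearly all its offspring, so in that particular group her gift is repaid.

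\end{document}
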